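# Solution sets of nonsmooth pseudoconvex semi-infinite programs: a qualification-free characterization and a splitting theorem on symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programs with locally Lipschitz, geodesic pseudoconvex data (NSIP). Upadhyay and Sain characterized their solution sets on Hadamard manifolds under the Guignard constraint qualification. We prove these characterizations without a constraint qualification, with limiting subgradients, on every Riemannian manifold in which any two points are joined by a geodesic. Our main result strengthens the conclusion on symmetric Hadamard manifolds, when the optimal value exceeds the unconstrained infimum. A single subgradient is then an eigenvector of all Jacobi operators tangent to the solution set. The totally geodesic hull of the solution set splits into a factor commuting with this subgradient and a real hyperbolic factor, which may be a line or a point. Conversely, every totally geodesic submanifold satisfying our curvature condition is the hull of the solution set of such a program, with data smooth near that set. An example shows that the symmetry assumption cannot be dropped.

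**Mathematics Subject Classification.** 90C34, 90C46, 90C48, 53C35.

**Keywords.** Semi-infinite programming, geodesic pseudoconvexity, solution set, limiting subdifferential, symmetric spaces.

## 1. Introduction

A semi-infinite program minimizes a function of finitely many variables under an arbitrary family of inequality constraints. When the variable is a positive definite matrix or a point of a hyperbolic space, it is natural to pose the program on a Riemannian manifold and to measure convexity along geodesics. Such a program may have many solutions, and one would like to describe them all once one is known.

For Euclidean convex programs this was done by Mangasarian [10] and by Burke and Ferris [2]. Jeyakumar, Lee and Dinh [8] gave descriptions using Lagrange multipliers, and Zhao and Yang [17] treated nonsmooth pseudoconvex data. Ivanov [7] proved that the gradient of a continuously differentiable quasiconvex objective either vanishes on the solution set or has constant direction there.

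On manifolds, convex programs were studied by Barani and Hosseini [1], and smooth convex semi-infinite programs by Tung, Tam and Singh [14]. Pseudolinear programs are treated in [15]. The work closest to ours is that of Upadhyay and Sain [16, Theorems 4.2 and 4.5]. They give fifteen descriptions of the solution set of (NSIP) on a Hadamard manifold under the Guignard constraint qualification (GCQ). They propose general Riemannian manifolds and the limiting subdifferential as subjects for further work.

In Euclidean space, the solutions lie in a hyperplane orthogonal to a subgradient $\xi$ at the known solution $\bar p$. In [16] this hyperplane becomes the hypersurface $\exp_{\bar p}(\xi^\perp)$, which is rarely totally geodesic. This leaves open which parts of it a solution set can occupy.

Lytchak and Petrunin [9] showed that the tangent cones of a convex set are parallel along its geodesics and satisfy a curvature condition. Qiu [12] used such cones to construct convex bodies with a boundary segment. These conditions concern a whole cone. For a nonsmooth objective there may be no single normal direction that satisfies them (Example 4.9). Our main point is that on a symmetric Hadamard manifold such a direction always exists, and that one direction serves the entire solution set.

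Call a program *binding* if its optimal value exceeds the unconstrained infimum of its objective. We make three contributions.

1. We remove (GCQ) and the Hadamard assumption from the theorems of [16], requiring only that any two points be joined by a geodesic. Limiting subgradients suffice (Theorem 4.1).
2. For a binding program on a symmetric Hadamard manifold, we find a nonzero subgradient $\xi$, normal to the solution set, with $R(\xi,X)Y\in\mathbb R\xi$ for all $X,Y$ tangent to that set. This confines the solutions to a Riemannian product of a specific form (Theorems 3.4 and 4.3).
3. We show that this curvature condition describes exactly which totally geodesic hulls occur (Theorem 4.5). The converse realizes small balls in the hull, and in general we do not claim it for large sets.

To our knowledge, the second and third results are new. They yield sharp dimension bounds. For example, a binding program on a complex hyperbolic space of real dimension $2n\ge4$ has a solution set of dimension at most $n-1$.

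Section 2 collects the tools. Section 3 proves the necessary conditions, and Section 4 contains the characterizations, the converse and the examples. Section 5 lists open questions.

## 2. Notations and mathematical preliminaries

Throughout, $H$ is a smooth finite-dimensional Riemannian manifold in which any two points are joined by a geodesic. Every complete connected manifold qualifies. Geodesics are parametrized on $[0,1]$ and need not be minimal. Parallel transport along $\gamma$ is denoted by $P_\gamma$, and $\mathbb R_+=[0,\infty)$. We use the convention $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. The *Jacobi operator* $R_XV:=R(V,X)X$ is symmetric.

For a locally Lipschitz function $f$, the limiting subdifferential $\partial f(p)$, the Clarke subdifferential $\partial_cf(p)$ and the Clarke derivative $f^\circ(p;\cdot)$ are those of $f\circ\exp_p$ at $0$. The set $\partial f(p)$ is nonempty and compact, and
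$$\partial_cf(p)=\operatorname{co}\partial f(p),\qquad f^\circ(p;v)=\max_{\zeta\in\partial f(p)}\langle\zeta,v\rangle .$$
Also, $\partial_cf(p)$ is the convex hull of the limits of gradients at points of differentiability tending to $p$ (see [6, 13]).

**Definition 2.1.** A locally Lipschitz function $f$ is *(geodesic) pseudoconvex* if the following holds for every geodesic $\gamma$: if $\langle\zeta,\gamma'(0)\rangle\ge0$ for some $\zeta\in\partial_cf(\gamma(0))$, then $f(\gamma(t))\ge f(\gamma(0))$ for all small $t>0$.

This property is local, and geodesic convex functions have it. It passes to the maximum of two functions, since a Clarke subgradient of the maximum is a convex combination of subgradients of the active functions. Part (i) of the next lemma shows that on a Hadamard manifold it agrees with the definition in [16]. For parts (ii) and (iii) in that setting, see [4].

**Lemma 2.2.** *Let $f:H\to\mathbb R$ be pseudoconvex, let $\gamma$ be a geodesic from $p$ to $q$, and let $\zeta\in\partial_cf(p)$.*

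(i) *If $f(q)<f(p)$, then $\langle\zeta,\gamma'(0)\rangle<0$.*

(ii) *$f\circ\gamma\le\max\{f(p),f(q)\}$.*

(iii) *If $f(q)\le f(p)$, then $\langle\zeta,\gamma'(0)\rangle\le0$.*

*Proof.* Let $t_0$ be the largest maximizer of $g=f\circ\gamma$. If $0<t_0<1$, then
$$f^\circ(\gamma(t_0);\gamma'(t_0))\ge\limsup_{h\downarrow0}\frac{g(t_0)-g(t_0-h)}h\ge0 .$$
Definition 2.1 then gives a maximizer to the right of $t_0$, a contradiction. This proves (ii).

If $g(1)<g(0)$, then $t_0=0$. So $g(t)<g(0)$ for all $t>0$, and (i) follows. In particular, a point with $0\in\partial_cf$, and hence any local minimizer, is a global minimizer.

For (iii), use (ii) to shorten $\gamma$ so that it lies in a small strongly convex ball about $p$. If $q$ is not a minimizer, there are $q_k\to q$ with $f(q_k)<f(p)$, and we pass to the limit in (i). Suppose that $q$ is a minimizer. At a point $x$ of differentiability near $p$, either $\operatorname{grad}f(x)=0$ or $f(q)<f(x)$. In both cases $\langle\operatorname{grad}f(x),\exp_x^{-1}q\rangle\le0$. Taking limits and convex combinations proves (iii). □

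A closed set $D$ is called *convex* if it contains every geodesic with endpoints in $D$. By Lemma 2.2(ii), sublevel sets of pseudoconvex functions are convex. Let $T_D(p)$ be the closed cone generated by the initial velocities of geodesics from $p$ to points of $D$, and let $N_D(p)$ be its polar cone.

Thus $\nu\in N_D(p)$ if and only if $\langle\nu,\exp_p^{-1}q\rangle\le0$ for all $q\in D$ in a small ball about $p$. This description shows that $N_D$ is the Fréchet normal cone and has closed graph. It is therefore also the limiting normal cone.

**Lemma 2.3.** *Let $f$ be pseudoconvex, let $f(p)>\inf f$, and put $D=\{f\le f(p)\}$. Then*
$$N_D(p)=\mathbb R_+\partial f(p)=\mathbb R_+\partial_cf(p),$$
*and this cone is pointed, that is, it contains no line.*

*Proof.* We have $0\notin\partial_cf(p)$. The rule for normals to a level set [13, Proposition 10.3] gives $N_D(p)\subseteq\mathbb R_+\partial f(p)$. Lemma 2.2(iii) gives $\partial_cf(p)\subseteq N_D(p)$. Finally, a compact convex set that misses $0$ generates a pointed cone. □

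We use the following result of Lytchak and Petrunin [9, Key Lemma 2.1].

**Lemma 2.4.** *Let $\gamma$ be a geodesic in a closed convex set $D$. For $0<t<1$, the convex cones $T_D(\gamma(t))$ are parallel along $\gamma$. Moreover, for each $V\in T_D(\gamma(t))$, the vector $R_{\gamma'(t)}V$ belongs to the tangent cone of $T_D(\gamma(t))$ at $V$.*

We need a dual form that includes the endpoints.

**Lemma 2.5.** *In the same setting, the cones $N_D(\gamma(t))\cap\gamma'(t)^\perp$, $0\le t\le1$, are parallel along $\gamma$. Each is mapped into itself by $e^{sR_{\gamma'(t)}}$ for $s\ge0$.*

*Proof.* Identify the tangent spaces along $\gamma$ by parallel transport. For $0<t<1$, the cone $K=N_D(\gamma(t))$ is independent of $t$ and orthogonal to $\gamma'$. By Nagumo's invariance criterion, the tangency condition in Lemma 2.4 implies that $e^{sR_{\gamma'(t)}}$ preserves $T_D(\gamma(t))$. Being symmetric, it also preserves $K$. By continuity, it preserves $K$ for $t=0,1$ as well.

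Closedness of the graph gives $K\subseteq N_D(\gamma(0))\cap\gamma'(0)^\perp$. Conversely, let $\nu$ belong to the latter cone. Near $\gamma(0)$, the function $h=\langle\nu,\exp_{\gamma(0)}^{-1}(\cdot)\rangle$ is nonpositive on $D$ and vanishes on the initial part of $\gamma$. Hence $\operatorname{grad}h(\gamma(t))\in K$ for small $t>0$. Letting $t\to0$ gives $\nu\in K$. The other endpoint is treated in the same way. □

A Hadamard manifold is *symmetric* if $\nabla R=0$. We recall the standard structure [5]. For $q\in H$ there is a Lie algebra $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p=T_qH$, such that
$$[\mathfrak k,\mathfrak k]\subseteq\mathfrak k,\quad[\mathfrak k,\mathfrak p]\subseteq\mathfrak p,\quad[\mathfrak p,\mathfrak p]\subseteq\mathfrak k,\quad R(X,Y)V=-[[X,Y],V].$$
A Euclidean factor is taken to be central. The metric extends to an inner product on $\mathfrak g$ for which $\mathfrak k\perp\mathfrak p$, the operators in $\operatorname{ad}\mathfrak p$ are symmetric, and those in $\operatorname{ad}\mathfrak k$ are skew. The complete connected totally geodesic submanifolds through $q$ are the sets $\exp_q\mathfrak m$, where $\mathfrak m\subseteq\mathfrak p$ is a *Lie triple system*, that is, a subspace with $[[\mathfrak m,\mathfrak m],\mathfrak m]\subseteq\mathfrak m$.

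By [3, Theorem 1.6], a nonempty closed convex set is the closure of a connected totally geodesic submanifold, its *relative interior*. In a symmetric Hadamard manifold, it therefore lies in a unique complete connected totally geodesic submanifold of the same dimension. We call this submanifold its *hull*.

**Definition 2.6.** A nonzero vector $\xi\perp\mathfrak m$ is *adapted* to a Lie triple system $\mathfrak m$ if there is a bilinear form $\kappa$ on $\mathfrak m$ such that
$$R(\xi,X)Y=-\kappa(X,Y)\,\xi\qquad(X,Y\in\mathfrak m).\tag{1}$$

In terms of brackets, (1) reads $[Y,[X,\xi]]=\kappa(X,Y)\xi$. Hence $\kappa(X,Y)|\xi|^2=\langle[X,\xi],[Y,\xi]\rangle$, so $\kappa$ is symmetric and positive semidefinite. The Jacobi identity then gives $R(X,Y)\xi=0$.

**Lemma 2.7.** *Let $H$ be a symmetric Hadamard manifold and let $\xi$ be adapted to $\mathfrak m\subseteq T_qH$. Put $\mathfrak m_0=\{X\in\mathfrak m:[X,\xi]=0\}$, and let $\mathfrak m_1$ be its orthogonal complement in $\mathfrak m$. Then:*

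(i) *$\exp_q\mathfrak m$ is the Riemannian product of $\Sigma_0=\exp_q\mathfrak m_0$ and $\Sigma_1=\exp_q\mathfrak m_1$.*

(ii) *There is $\mu>0$ such that $\kappa=\mu\langle\cdot,\cdot\rangle$ on $\mathfrak m_1$ and $\Sigma_1$ is a point, a line, or a real hyperbolic space of curvature $-\mu$.*

*Proof.* Note that $\mathfrak m_0=\ker\kappa$. For $X,Y,V\in\mathfrak m$, the relation $[[X,Y],\xi]=0$ gives
$$[[[X,Y],V],\xi]=[[X,Y],[V,\xi]]=\kappa(Y,V)[X,\xi]-\kappa(X,V)[Y,\xi].$$
Therefore
$$[[X,Y],V]-\kappa(Y,V)X+\kappa(X,V)Y\in\mathfrak m_0.\tag{2}$$
In particular, $\mathfrak m_0$ is a Lie triple system. Taking $X=V\in\mathfrak m_0$ and pairing (2) with $Y\in\mathfrak m_1$ gives $|[X,Y]|^2=0$. So $[\mathfrak m_0,\mathfrak m_1]=0$.

For $X,Y,V\in\mathfrak m_1$ and $U\in\mathfrak m_0$, we get $\langle[[X,Y],V],U\rangle=-\langle[X,Y],[V,U]\rangle=0$. Thus $\mathfrak m_1$ is also a Lie triple system, which proves (i). It also follows that the expression in (2) vanishes on $\mathfrak m_1$.

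An orthonormal pair $X,Y\in\mathfrak m_1$ therefore spans a plane of curvature $-\kappa(Y,Y)$. By symmetry, this also equals $-\kappa(X,X)$. Hence all eigenvalues of $\kappa$ on $\mathfrak m_1$ coincide, which proves (ii). □

## 3. Necessary optimality conditions for (NSIP)

Consider the problem
$$\text{(NSIP)}\qquad\min\ \phi(p)\quad\text{subject to}\quad\psi_l(p)\le0,\quad l\in A,$$
where $A$ is an arbitrary set and $\phi,\psi_l:H\to\mathbb R$ are locally Lipschitz and pseudoconvex. Let $\Omega$ be the feasible set and $S$ the solution set. We assume that a solution $\bar p$ is known, and put $D=\{\phi\le\phi(\bar p)\}$. The sets $D$, $\Omega$ and $S=D\cap\Omega$ are closed and convex. For $p\in S$, let
$$C(p):=\partial_c\phi(p)\cap(-N_\Omega(p)).$$
On a Hadamard manifold this is the set $C(p)$ of [16].

The problem is *binding* if $\phi(\bar p)>\inf_H\phi$, or equivalently if $0\notin\partial_c\phi(\bar p)$. Otherwise $S=\{p\in\Omega:0\in\partial\phi(p)\}$.

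A *Lagrange multiplier* at $\bar p$ is a finitely supported family $\lambda_l\ge0$ such that $\lambda_l\psi_l(\bar p)=0$ for all $l$ and
$$0\in\partial_c\phi(\bar p)+\sum_l\lambda_l\partial_c\psi_l(\bar p).$$
We do not assume that one exists. Part (ii) below extends [16, Theorem 3.11] by the same argument.

**Proposition 3.1.** (i) *The set $C(\bar p)\cap\partial\phi(\bar p)$ is nonempty.*

(ii) *If $\lambda$ is a Lagrange multiplier at $\bar p$ and $\lambda_l>0$, then $\psi_l=0$ on $S$.*

*Proof.* Part (i) is the rule $0\in\partial\phi(\bar p)+N_\Omega(\bar p)$ for minimizing a Lipschitz function over a closed set [13, Theorem 8.15].

For (ii), write the multiplier relation as $\xi+\sum\lambda_l\eta_l=0$. Pair it with the initial velocity of a geodesic from $\bar p$ to $p\in S$. Every term is nonpositive by Lemma 2.2(iii), so every term vanishes. Lemma 2.2(i) now gives $\psi_l(p)\ge0$ whenever $\lambda_l>0$. □

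**Proposition 3.2.** *Suppose that (NSIP) is binding, and put $K(p)=\mathbb R_+C(p)$ for $p\in S$. Let $\gamma$ be a geodesic in $S$.*

(i) *$K(p)$ is a nonzero closed pointed convex cone contained in $\mathbb R_+\partial\phi(p)$.*

(ii) *The cones $K(\gamma(t))$ are orthogonal to $\gamma'(t)$, parallel along $\gamma$, and preserved by $e^{sR_{\gamma'(t)}}$ for $s\ge0$.*

(iii) *If $\phi$ is differentiable at every point of $\gamma$, then its unit gradient is a parallel field of eigenvectors of $R_{\gamma'}$, and $\operatorname{grad}\phi/|\operatorname{grad}\phi|^2$ is a Jacobi field along $\gamma$.*

*Proof.* By Lemma 2.3, $K(p)=N_D(p)\cap(-N_\Omega(p))$. That lemma and Proposition 3.1(i), applied at $p$, give (i). Since $\gamma$ lies in both $D$ and $\Omega$, the cone $K(\gamma(t))$ is orthogonal to $\gamma'(t)$. Applying Lemma 2.5 to $D$ and to $\Omega$ proves (ii).

In case (iii), $T_D(\gamma(t))$ is a half-space, so $K(\gamma(t))$ is the ray spanned by the gradient. By (ii), we have $\operatorname{grad}\phi=a(t)\nu(t)$, where $a>0$, the unit field $\nu$ is parallel, and $R_{\gamma'}\nu=k(t)\nu$.

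For sufficiently close $t_1<t_2$, solve $j''+kj=0$ with $j(t_i)=1/a(t_i)$. Choose geodesic variations $\gamma_\sigma$ with variation fields $\pm j\nu$. For $t\in[t_1,t_2]$, Lemma 2.2(ii) gives
$$\phi(\gamma_\sigma(t))\le\max_{i=1,2}\phi(\gamma_\sigma(t_i)).$$
Subtract $\phi(\bar p)$, divide by $\sigma$, and let $\sigma\downarrow0$. We obtain $\pm a(t)j(t)\le\pm1$. Hence $1/a=j$ on $[t_1,t_2]$, so $\nu/a$ is a Jacobi field. □

The next lemma extracts an eigenvector without any differentiability. It combines the Perron–Frobenius argument with the Casimir operator, which plays a related role in the stability theory of totally geodesic submanifolds [11]. Step 3 is an infinitesimal form of Gelfand's commutativity theorem for symmetric pairs.

**Lemma 3.3.** *Let $H$ be a symmetric Hadamard manifold and let $\mathfrak m\subseteq\mathfrak p$ be a Lie triple system. Let $K\subseteq\mathfrak p^r$ be a nonzero closed pointed convex cone. Suppose that, for all $X,Y\in\mathfrak m$, it is preserved by the componentwise actions of $e^{sR_X}$ $(s\ge0)$ and $e^{sR(X,Y)}$ $(s\in\mathbb R)$. Then there are $z\in K\setminus\{0\}$ and a symmetric bilinear form $\kappa$ on $\mathfrak m$ such that*
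$$[X,[Y,z]]=\kappa(X,Y)z\qquad(X,Y\in\mathfrak m).$$

*Proof.* Put $\mathfrak h=[\mathfrak m,\mathfrak m]$. Identify each element of the subalgebra $\mathfrak h\oplus\mathfrak m$ with its adjoint action on $\mathfrak g^r$. Then $K$ is preserved by $e^{-sX^2}$ for $X\in\mathfrak m$ and $s\ge0$, and by $e^Z$ for $Z\in\mathfrak h$. Consequently $W=\operatorname{span}K$ is invariant under $X^2$, under $\mathfrak h$, and under
$$XY=\tfrac12\big((X+Y)^2-X^2-Y^2+[X,Y]\big).$$

Choose orthonormal bases $(X_i)$ of $\mathfrak m$ and $(Z_j)$ of $\mathfrak h$, and set
$$L=\sum_iX_i^2,\qquad\Gamma=L-\sum_jZ_j^2 .$$
The bilinear form equal to the inner product on $\mathfrak m$ and to its negative on $\mathfrak h$ is invariant and nondegenerate, and $\Gamma$ is its Casimir operator. So $\Gamma$ commutes with $\mathfrak h\oplus\mathfrak m$. The operator $L$ commutes with $\mathfrak h$.

We use the following observation twice.

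$(*)$ Let $T$ be symmetric on $W$, with $e^{-sT}K\subseteq K$ for $s\ge0$. Decompose $z\in K\setminus\{0\}$ into eigenvectors of $T$. Then the nonzero component with the lowest eigenvalue lies in $K$.

Indeed, that component is a limit of positive multiples of $e^{-sT}z$ as $s\to\infty$.

*Step 1: the lowest eigenvalue of $L$ has an eigenvector in $K$ that is annihilated by $\mathfrak h$.* Let $a$ be the least eigenvalue of $L$ on $W$. By the Lie product formula, $e^{-sL}$ preserves $K$. Since $K$ spans $W$, observation $(*)$ yields an eigenvector in $K$ with eigenvalue $a$.

Average this vector over the compact closure of the group generated by $e^{\mathfrak h}$. The average $z_0$ lies in $K$. It is nonzero because a closed pointed cone carries a linear functional that is positive away from $0$. Moreover $Lz_0=az_0$ and $\mathfrak hz_0=0$. Thus
$$z_0\in E:=W\cap\ker(\Gamma-a).$$

*Step 2: $\mathfrak h$ annihilates all of $E$.* For $z\in E$, the minimality of $a$ gives
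$$\sum_j|Z_jz|^2=\langle\Gamma z,z\rangle-\langle Lz,z\rangle=a|z|^2-\langle Lz,z\rangle\le0 .$$
So $\mathfrak hE=0$. Since $\Gamma$ commutes with $\mathfrak m$, the space $E$ is invariant under every product $XY$ with $X,Y\in\mathfrak m$. On $E$ we have $XY=YX$.

*Step 3: the operators $X^2$ commute on $E$.* With $Z=[X,Y]$, we have
$$[X^2,Y^2]=XZY+XYZ+ZYX+YZX .$$
The two middle terms vanish on $E$. Since $[Z,X]$ and $[Z,Y]$ lie in $\mathfrak m$, Step 2 gives, on $E$,
$$[X^2,Y^2]=X[Z,Y]+Y[Z,X]=X[Z,Y]+[Z,X]Y=[Z,XY]=0 .$$

*Step 4: a common eigenvector.* Starting from $z_0$, apply $(*)$ successively to the finitely many operators $X_i^2$ and $(X_i+X_k)^2$. The vector remains nonzero and in $K\cap E$. By Step 3, each application preserves the eigenvector relations already obtained. By polarization, the final vector $z$ is an eigenvector of every $XY$. The eigenvalue is symmetric in $X,Y$ by Step 2. □

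We can now prove the main necessary condition.

**Theorem 3.4.** *Let $H$ be a symmetric Hadamard manifold and let (NSIP) be binding. Let $\Sigma$ be the hull of $S$ and put $\mathfrak m=T_{\bar p}\Sigma$.*

(i) *Some $\xi\in C(\bar p)\cap\partial\phi(\bar p)$ is adapted to $\mathfrak m$.*

(ii) *Suppose also that there is a Lagrange multiplier at $\bar p$ with support $B$, and a point $p_0$ with $\psi_l(p_0)<0$ for all $l\in B$. Then $\xi$ can be chosen together with $\lambda'_l\ge0$ and $\eta_l\in\partial\psi_l(\bar p)$ so that*
$$\xi+\sum_{l\in B}\lambda'_l\eta_l=0$$
*and every $\eta_l$ with $\lambda'_l>0$ is adapted to $\mathfrak m$, with the same form $\kappa$ as $\xi$.*

*Proof.* (i) Let $q$ be a relative interior point of $S$. Short geodesics from $q$ tangent to $\Sigma$ lie in $S$. By Proposition 3.2, the cone $K(q)$ is orthogonal to $T_q\Sigma$ and is preserved by $e^{sR_X}$ for $X\in T_q\Sigma$ and $s\ge0$.

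For $X,Y\in T_q\Sigma$ and small $\varepsilon$, the geodesic triangle with vertices $q$, $\exp_q\varepsilon X$ and $\exp_q\varepsilon Y$ lies in $S$. Parallel transport around it maps $K(q)$ onto itself. For a suitable orientation, this transport equals $I+\frac{\varepsilon^2}2R(X,Y)+O(\varepsilon^3)$. The orthogonal stabilizer of $K(q)$ is a closed group, so its Lie algebra contains $R(X,Y)$.

Lemma 3.3 with $r=1$ now gives a vector of $K(q)$ adapted to $T_q\Sigma$. Transport it along the geodesic from $q$ to $\bar p$. This transport preserves $R$, $T\Sigma$ and $K$. By Proposition 3.2(i), a positive multiple of the resulting vector lies in $C(\bar p)\cap\partial\phi(\bar p)$.

(ii) Put $D_l=\{\psi_l\le0\}$. For $p\in S$, consider the cone of tuples
$$(\nu_0,(\nu_l)_{l\in B})\in N_D(p)\times\prod_{l\in B}N_{D_l}(p),\qquad\nu_0+\sum_{l\in B}\nu_l=0 .$$
It is nonzero at $\bar p$, and it is pointed by Proposition 3.1(ii) and Lemma 2.3. The products of the components with the initial velocity of a geodesic from $p$ into $S$ are nonpositive and sum to zero, so they all vanish. By Lemma 2.5, these cones therefore have the properties in Proposition 3.2(ii).

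The proof of (i), with $r=1+|B|$, gives a nonzero tuple at $\bar p$ whose nonzero components are adapted with a common $\kappa$. By Lemmas 2.2(i) and 2.3, every nonzero $\nu_l$ with $l\in B$ has negative product with $\exp_{\bar p}^{-1}p_0$. Hence $\nu_0\ne0$. By Lemma 2.3, we may scale the tuple so that $\xi:=\nu_0\in\partial\phi(\bar p)$, and write $\nu_l=\lambda'_l\eta_l$. Finally, $-\xi=\sum_{l\in B}\nu_l\in N_\Omega(\bar p)$, so $\xi\in C(\bar p)$. □

## 4. Characterization of the solution set of (NSIP)

Fix a set $B\subseteq A$ such that $\psi_l=0$ on $S$ for every $l\in B$. One may always take $B=\emptyset$. By Proposition 3.1(ii), one may also take the support of any Lagrange multiplier. Put
$$\Omega_B=\{p\in\Omega:\psi_l(p)=0\text{ for all }l\in B\},\qquad\mathcal F=\{\phi\}\cup\{\psi_l:l\in B\}.$$
The first theorem holds on every manifold $H$ allowed in Section 2.

**Theorem 4.1.** *Let $p\in H$, let $\gamma$ be any geodesic from $\bar p$ to $p$, and put $v=\gamma'(0)$ and $u=-\gamma'(1)$. The following are equivalent.*

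(a) *$p\in S$.*

(b) *$\psi_l(p)\le0$ for all $l\notin B$, and each $f\in\mathcal F$ has a subgradient $\zeta\in\partial_cf(p)$ with $\langle\zeta,u\rangle\ge0$.*

(c) *$p\in\Omega_B$, every $\xi\in C(\bar p)$ satisfies $\langle\xi,v\rangle=0$, and each $f\in\mathcal F$ has a subgradient $\zeta\in\partial f(p)$ with $\langle\zeta,u\rangle=0$.*

*If (NSIP) is binding, then for any fixed $\xi\in C(\bar p)$ they are also equivalent to:*

(d) *$p\in\Omega_B$, $\langle\xi,v\rangle=0$, and $P_\gamma\xi\in\mathbb R_+\partial\phi(p)$.*

*Proof.* Assume (a). Then $\gamma$ lies in $S$, so each $f\in\mathcal F$ is constant along it, and $f^\circ(p;u)\ge0$. Lemma 2.2(iii) gives the reverse inequality. The maximum defining $f^\circ(p;u)=0$ is attained on $\partial f(p)$. For $\xi\in C(\bar p)$, we have $\langle\xi,v\rangle\ge0$ by definition and $\langle\xi,v\rangle\le0$ by Lemma 2.2(iii). This proves (c), which implies (b).

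Assume (b). Lemma 2.2(i), applied to the reversed geodesic, gives $f(p)\le f(\bar p)$ for all $f\in\mathcal F$. So $p$ is feasible and optimal.

In the binding case, (a) implies (d) by Proposition 3.2. If (d) holds, then a positive multiple of $P_\gamma\xi$ is a subgradient of $\phi$ at the feasible point $p$, and it is orthogonal to $u$. Lemma 2.2(i) gives $p\in S$. □

**Remark 4.2.** (i) Let $H$ be a Hadamard manifold and let $B$ be the support of a multiplier. Since $C(\bar p)\neq\emptyset$, condition (c) implies membership in each of the sets $S_1,\dots,S_{15}$ of [16]. Membership in any of them gives feasibility, by Lemma 2.2(i) where needed, and then condition (b) with $B=\emptyset$. So Theorem 4.1 contains [16, Theorems 4.2 and 4.5].

(ii) Condition (d) is a nonsmooth Riemannian form, for pseudoconvex data, of Ivanov's characterization by normalized gradients [7]. Its geometric input is Lemma 2.4.

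On symmetric manifolds we obtain our main result.

**Theorem 4.3.** *Let $H$ be a symmetric Hadamard manifold and let (NSIP) be binding. Without any constraint qualification, there is $\xi\in C(\bar p)\cap\partial\phi(\bar p)$ with the following properties.*

(i) *The vector $\xi$ extends to a parallel normal field on the hull $\Sigma$ of $S$, which is adapted to $T\Sigma$ at every point. At each $p\in S$, a positive multiple of this field belongs to $C(p)\cap\partial\phi(p)$.*

(ii) *The hull is a Riemannian product $\Sigma=\Sigma_0\times\Sigma_1$. Every vector of $T_{\bar p}\Sigma_0$ commutes with $\xi$. For some $\mu>0$, the factor $\Sigma_1$ is a point, a line, or a real hyperbolic space of curvature $-\mu$, and every plane spanned by $\xi$ and a vector of $T_{\bar p}\Sigma_1$ has curvature $-\mu$.*

(iii) *With $P_v$ denoting parallel transport along $t\mapsto\exp_{\bar p}(tv)$,*
$$S=\big\{p=\exp_{\bar p}v\in\Omega_B:\ \langle\xi,v\rangle=0,\ \ R(\xi,v)v\in\mathbb R\xi,\ \ P_v\xi\in\mathbb R_+\partial\phi(p)\big\}.$$

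*Proof.* Take $\xi$ from Theorem 3.4(i). The hull is simply connected and $\nabla R=0$. By the Ambrose–Singer theorem, the holonomy group of $TH|_\Sigma$ is connected, with Lie algebra spanned by the operators $R(X,Y)$ for $X,Y\in T_{\bar p}\Sigma$. These annihilate $\xi$, so $\xi$ extends to a parallel field. Identity (1) persists under parallel transport, and Proposition 3.2 completes the proof of (i).

Part (ii) is Lemma 2.7. Part (iii) follows from Theorem 4.1(d) and (1), because $\exp_{\bar p}^{-1}S\subseteq T_{\bar p}\Sigma$. □

The binding assumption is necessary: every nonempty closed convex subset of a Hadamard manifold is the set of minimizers of its own distance function.

We now prove a converse. Let $\Sigma$ be a complete connected totally geodesic submanifold of an arbitrary Hadamard manifold. Let $\pi$ be the nearest-point projection onto $\Sigma$, which is smooth and 1-Lipschitz. Write each point as $x=\exp_{\pi(x)}y$ with $y\perp\Sigma$, and extend functions on $\Sigma$ by composing with $\pi$. For $V\in T_xH$, let $X$ and $Y$ be the tangential and normal parts of its parallel transport to $\pi(x)$. Open metric balls are denoted by $\mathbb B_\delta(q)$.

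**Lemma 4.4.** *Let $q\in\Sigma$, let $\nu$ be a parallel unit normal field on $\Sigma$, and let $w$ be a smooth function on $\Sigma$ with $w(q)>0$. Put*
$$b=1+\Lambda\,d(\pi(x),q)^2,\qquad f=\frac{\langle y,\nu\rangle+b|y|^2}{w}.$$
*For every sufficiently large $\Lambda$ there is $\delta>0$ such that, on $\mathbb B_\delta(q)$, we have $b\le2$ and*
$$df(V)=0\quad\Longrightarrow\quad w\operatorname{Hess}f(V,V)\ge|Y|^2+|y|^2|X|^2+\ell,\tag{3}$$
*where*
$$\ell=-\big\langle R_X\nu+w^{-1}\operatorname{Hess}w(X,X)\,\nu,\ y\big\rangle$$
*is evaluated at $\pi(x)$.*

*Proof.* Put $s=\langle y,\nu\rangle$, $\rho=|y|^2$, $h=d(\pi(x),q)^2$, and
$$e=|y||X||Y|+|y||Y|^2+|y|^2|X|^2 .$$
Along $\Sigma$ we have
$$\operatorname{grad}s=\nu,\quad\operatorname{Hess}s=0,\quad\operatorname{grad}\rho=0,\quad\operatorname{Hess}\rho(V,V)=2|Y|^2 .$$
Both Hessians are parallel along $\Sigma$. The Ricci identity therefore gives, at $\pi(x)$,
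$$(\nabla_y\operatorname{Hess}s)(X,X)=\langle R(y,X)\nu,X\rangle=-\langle R_X\nu,y\rangle,\qquad(\nabla_y\operatorname{Hess}\rho)(X,X)=0 .$$
Taylor expansion along the normal geodesic yields, uniformly on a fixed small ball about $q$,
$$\Big(\operatorname{Hess}s-\frac sw\operatorname{Hess}w\Big)(V,V)=\ell+O(e),\qquad\operatorname{Hess}\rho(V,V)=2|Y|^2+O(e).$$
At $q$ we have $\operatorname{Hess}h(V,V)=2|X|^2$. After shrinking the fixed ball, $\operatorname{Hess}h(V,V)\ge|X|^2-|Y|^2$ holds throughout it.

Let $\mathbb B_\delta(q)$ lie in this ball, with $\delta\le1$ and $\Lambda\delta\le1$. There $1\le b\le2$, $|db|\le2$ and $\Lambda|y|\le1$. If $df(V)=0$, then, evaluated on $(V,V)$,
$$w\operatorname{Hess}f=\Big(\operatorname{Hess}s-\frac sw\operatorname{Hess}w\Big)+b\operatorname{Hess}\rho+2\,db\,d\rho+\Lambda\rho\operatorname{Hess}h-\frac{b\rho}w\operatorname{Hess}w .$$
Since $d\rho(V)=2\langle y,Y\rangle$, the third term is $O(e)$, and so is the fifth. The fourth is at least $\Lambda|y|^2|X|^2-|y||Y|^2$. Hence
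$$w\operatorname{Hess}f(V,V)\ge\ell+2|Y|^2+\Lambda|y|^2|X|^2-ce,$$
with $c$ independent of $\Lambda$ and $\delta$. Finally,
$$ce\le(\tfrac12+c\delta)|Y|^2+(\tfrac12c^2+c)|y|^2|X|^2 .$$
So (3) holds once $\Lambda\ge\frac12c^2+c+1$ and $c\delta\le\frac12$. □

**Theorem 4.5.** *Let $H$ be a symmetric Hadamard manifold, let $\Sigma=\exp_q\mathfrak m$ be totally geodesic, and let $\xi$ be a unit vector adapted to $\mathfrak m$.*

(i) *For every small $r>0$, the closed ball in $\Sigma$ with center $q$ and radius $r$ is the solution set of a binding (NSIP) with two constraints and a strictly feasible point. The data can be taken smooth near this ball, with $\operatorname{grad}\phi(q)=\xi$.*

(ii) *If $\kappa=0$, then every nonempty closed convex subset of $\Sigma$ is the solution set of a binding (NSIP).*

*Proof.* (i) As in the proof of Theorem 4.3, $\xi$ extends to a parallel adapted field $\nu$ on $\Sigma=\Sigma_0\times\Sigma_1$. Let $d_1$ be the distance from $q$ in the factor $\Sigma_1$, and put $w=\cosh(\sqrt\mu\,d_1)$. On $\Sigma$ we have $\operatorname{Hess}w=w\kappa$ and $R_X\nu=-\kappa(X,X)\nu$.

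Apply Lemma 4.4 to $\pm\nu$, with the same $\Lambda$ and $\delta$, to obtain bounded functions $f_\pm$ on $\mathbb B_\delta(q)$. For both functions, $\ell=0$. Suppose that $V\ne0$ and $df_\pm(V)=0$. By (3), either $\operatorname{Hess}f_\pm(V,V)>0$, or $y=Y=0$. In the second case the geodesic with velocity $V$ stays in $\Sigma$, where $f_\pm=0$. So $f_\pm$ are pseudoconvex on the ball.

Let $g=M(d(\cdot,q)-\delta/3)$, where $M\delta/3>\sup|f_\pm|$. This function is convex. Define
$$\phi=\max\{f_+,g\},\qquad\psi_1=\max\{f_-,g\}\qquad\text{on }\mathbb B_\delta(q),$$
and let both functions equal $g$ elsewhere. They already equal $g$ where $d(\cdot,q)\ge2\delta/3$, so they are locally Lipschitz and pseudoconvex on $H$. For $r<\delta/3$, add the convex constraint $\psi_2=d(\cdot,q)^2-r^2$.

At a feasible point we have $f_-\le0$, and therefore
$$\phi\ge f_+\ge f_++f_-=2b|y|^2/w .$$
It follows that the solution set is $\{x\in\Sigma:d(x,q)\le r\}$. Near this set, $\phi=f_+$ and $\psi_1=f_-$ are smooth. Since $\operatorname{grad}\phi(q)=\xi\neq0$, the problem is binding. The point $\exp_q(\varepsilon\xi)$ is strictly feasible for small $\varepsilon>0$.

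(ii) Let $\phi$ be the Busemann function of the ray $t\mapsto\exp_q(-t\xi)$. It is convex and unbounded below. Each nonzero $X\in\mathfrak m$ is orthogonal to $\xi$ and spans a flat with it, so $\phi=0$ on $\Sigma$. For the given subset $S'$, take the constraint $d(\cdot,S')\le0$. □

**Remark 4.6.** By Theorems 4.3 and 4.5, the hulls of solution sets of binding problems on a symmetric Hadamard manifold are exactly the submanifolds $\exp_q\mathfrak m$ that admit an adapted vector. In particular, nonsmooth data, infinitely many constraints and the failure of constraint qualifications produce no additional hulls.

**Example 4.7 (positive definite matrices).** Let $H$ be the manifold of real positive definite $n\times n$ matrices, with metric $\operatorname{tr}(P^{-1}UP^{-1}V)$. After a congruence we may assume that $\bar p=I$. Then $\exp_IX=e^X$ and $R(X,Y)V=-\frac14[[X,Y],V]$, with matrix commutators.

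Consider a binding problem and take $\xi$ from Theorem 4.3. If $\Sigma_1$ is not a point, then $[X,[X,\xi]]=c\xi$ for some symmetric matrix $X$ and some $c>0$. In an eigenbasis of $X$, with eigenvalues $x_j$, the entry $\xi_{jk}$ vanishes unless $|x_j-x_k|=\sqrt c$. So the unitary matrix $e^{i\pi X/\sqrt c}$ conjugates $\xi$ to $-\xi$.

Suppose now that no element of $C(I)$ is similar to its negative. This holds, for instance, if all elements have nonzero trace. Then $\Sigma_1$ is a point, and
$$S=\{P\in\Omega_B:\ P\xi=\xi P,\ \ \operatorname{tr}(\xi\log P)=0,\ \ P\xi\in\mathbb R_+\partial\phi(P)\}.$$
Thus all solutions are block diagonal in one basis. If the eigenvalues of $\xi$ have multiplicities $n_i$, then
$$\dim S\le\sum_i\frac{n_i(n_i+1)}2-1 .$$
Theorem 4.5, applied to $\mathfrak m=\{X:[X,\xi]=0,\ \operatorname{tr}(\xi X)=0\}$, shows that this bound is attained. For simple spectrum it equals $n-1$, whereas $\exp_I(\xi^\perp)$ has dimension $n(n+1)/2-1$.

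**Example 4.8 (complex hyperbolic space).** Let $H=\mathbb CH^n$ with $n\ge2$, complex structure $J$, and sectional curvatures in $[-4,-1]$. Let $\xi$ be adapted to $\mathfrak m$. For $X\in\mathfrak m$,
$$R_X\xi=-|X|^2\xi-3\langle\xi,JX\rangle JX .$$
So each $X\in\mathfrak m$ is parallel or orthogonal to $J\xi$. Hence either $\mathfrak m=\mathbb RJ\xi$ or $\mathfrak m\perp\mathbb C\xi$. In the second case, $0=|R(X,Y)\xi|=2|\langle JX,Y\rangle||\xi|$ for $X,Y\in\mathfrak m$, so $\mathfrak m\perp J\mathfrak m$.

Every binding problem therefore satisfies $\dim S\le n-1$, although $H$ has proper totally geodesic submanifolds of dimension $2n-2$. By Theorem 4.5, the bound is attained by $\Sigma=\mathbb RH^{n-1}$, with $\xi$ its unit normal in $\mathbb RH^n$.

The last example shows that the symmetry assumption cannot be removed. Convex bodies with singular boundary segments, built from invariant cones, also appear in [12].

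**Example 4.9.** On $\mathbb R\times\mathbb R^2$, consider the metric $F^2dt^2+|dy|^2$, where
$$F=\sqrt{1+\langle Q(t)y,y\rangle},\qquad Q(t)=\begin{pmatrix}3+\sin t&-1\\-1&3\end{pmatrix}.$$
It is complete because $F\ge1$. With $e_0=F^{-1}\partial_t$, the only nonzero curvature components, up to symmetries, are
$$\langle R_{e_0}\partial_{y_i},\partial_{y_j}\rangle=-F_{y_iy_j}/F .$$
Since $F$ is convex in $y$, this is a Hadamard manifold.

The axis $\Sigma=\{y=0\}$ is a geodesic. The fields $\partial_{y_i}$ are parallel along it, and its normal Jacobi operator is $-Q(t)$. On no nontrivial interval do the matrices $Q(t)$ have a common eigenvector. So no nontrivial segment of $\Sigma$ carries a nonzero parallel normal field satisfying (1). By Proposition 3.2(iii), no such segment is the solution set of a binding problem whose objective is differentiable at its points.

A nonsmooth problem with such a solution set does exist. Choose a solution $w=(w_1,w_2)$ of $w''=Qw$ with $w(0)=(1,1)$. Apply Lemma 4.4 at the origin to the pairs $(\partial_{y_i},w_i)$, with a common $\Lambda$, to obtain functions $f_1,f_2$. For $\{i,j\}=\{1,2\}$, the term $\ell$ belonging to $f_i$ is
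$$\ell_i=w_j\Big(\frac{y_i}{w_i}-\frac{y_j}{w_j}\Big)|X|^2=\Big(w_j(f_i-f_j)-b|y|^2\Big(\frac{w_j}{w_i}-1\Big)\Big)|X|^2 .$$
Near the origin, therefore, $\ell_i\ge-\frac12|y|^2|X|^2$ wherever $f_i\ge f_j$.

Put $f=\max\{f_1,f_2\}$. If a Clarke subgradient of $f$ has nonnegative product with $V\neq0$, then so does the gradient of some active $f_i$. By (3), either this $f_i$ initially increases along the geodesic with velocity $V$, or the geodesic lies in $\Sigma$. Thus $f$ is pseudoconvex near the origin. It vanishes on $\Sigma$, and $0\notin\partial_cf(0)$.

Extend $f$ to $H$ as in the proof of Theorem 4.5. Impose the constraint $d(\cdot,S')\le0$, where $S'$ is a short closed segment of $\Sigma$ through the origin. The resulting problem is binding, and its solution set is $S'$.

## 5. Conclusion and future directions

The characterizations of Upadhyay and Sain [16] hold without a constraint qualification, with limiting subgradients, whenever any two points of the manifold are joined by a geodesic. For binding problems on symmetric Hadamard manifolds, one subgradient satisfies the curvature identity (1) along the whole solution set. This identity splits the hull of the solution set, and it describes exactly which hulls occur.

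Two questions remain open. First, when $\kappa\ne0$, Theorem 4.5 realizes only small balls, and we have not determined which large convex subsets of a hull are solution sets. Second, when $C(\bar p)$ is not contained in a single ray, our construction of the adapted subgradient uses the tangent space of $S$. A procedure for finding it without that knowledge would make Theorem 4.3 easier to use in computation.
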